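# Transfer in Reinforcement Learning from Head Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $\aleph$ agents pursue different tasks in one Markov decision process, pooling their trajectories reduces the cost of learning the transitions by a factor of $\sqrt{\aleph}$. We ask what remains of this gain if no trajectory is recorded and only the number of agents in each state-action pair is seen. We show that the factor $\sqrt{\aleph}$ survives in every communicating MDP. For $k$ distinct tasks in recurrent MDPs with $S$ states, $A$ actions and diameter $D$, we bound the leading term of the mutual regret after $T$ steps by $\tilde O\big(S\sqrt{DA\min\{k,A\}\,\aleph T}\big)$, and we give a matching lower bound. If only states are counted, the rate $\sqrt{\aleph T}$ still holds for a common task. With two tasks, however, there is no gain up to $\aleph=\sqrt T$, and the optimal rate is $(\aleph T)^{2/3}$ for $\sqrt T\le\aleph\le T^2$.

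## 1 Introduction

Experience gathered for one task can make another task easier to learn. Tuynman and Ortner [1] proposed to measure this benefit in reinforcement learning (RL) by the *mutual regret*, the total regret of $\aleph$ agents that have a common transition function and individual rewards. The transition term of their bound is $\tilde O(DS\sqrt{A\aleph T})$, whereas the total regret of isolated learners grows linearly in $\aleph$.

This result rests on sharing *transitions*: someone has to record that the agent which was here is now there. Many populations are not observed in this way. Traffic sensors and occupancy statistics report how many individuals are doing something, but they do not link one observation to the next.

### 1.1 Mutual Regret without Trajectories

We ask whether such head counts suffice for transfer. There are two reasons for doubt. First, a step now gives one noisy linear measurement of the transition matrix instead of $\aleph$ samples. Second, agents with different tasks move in different directions, so their contributions to the counts can cancel. The second obstacle is specific to the setting of [1], and it turns out to affect the rates.

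### 1.2 Related Work

For one agent the minimax regret is $\tilde\Theta(\sqrt{DSAT})$ [2, 3], see [4] for recent refinements. For agents with a common task, bounds of order $DS\sqrt{A\aleph T}$ appear in [1, 5]. More recent work treats personalized rewards under shared dynamics [6], cooperative reward-free exploration [7], and learning for many reward functions [8]. All of these methods observe individual transitions.

Estimating an uncontrolled Markov chain from aggregate counts is a classical problem [9, 10], and regressing each count vector on the previous one goes back to that literature. Aggregate feedback has also been used for learning equilibria in Markov games [11]. We are not aware of regret bounds for agents with different tasks that are observed through counts alone.

Several of our tools are borrowed. Gaussian perturbations shaped by a design matrix underlie linear Thompson sampling [12] and randomized value iteration [13]. We use the confidence ellipsoids of [14], which were applied to transition models in [15]. Gaussian width was used for experimental design in linear bandits in [16]. The contrast between the exponents $1/2$ and $2/3$ is familiar from partial monitoring [17].

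### 1.3 Contributions and Outline

Our algorithm adds the *same* random vector to the rewards of all agents. With counts of state-action pairs, it has mutual regret of order $\sqrt{\aleph T}$ in every communicating MDP (Theorem 1).

Under a recurrence assumption, which covers ergodic and episodic problems, a refined version is optimal up to logarithms in all of $D,S,A,k,\aleph,T$, within the parameter range of our lower bound (Theorems 2 and 3). In the worst case, $\aleph$ counted agents obtain the ideal speed-up of $\aleph/(S\min\{k,A\})$ agents. Theorem 4 shows that counting the actions is essential as soon as there are two tasks.

Sections 2 and 3 describe the setting. Section 4 presents the algorithm and the bounds, which are discussed in Section 5. Section 6 lists open questions. All proofs are in the appendices.

## 2 MDP Preliminaries

There are $S\ge2$ states, $A\ge2$ actions, and $d=SA$ pairs $x=(s,a)$. The unknown transition probabilities form a $d\times S$ matrix $P$ with rows $P_x$. All agents start in $s_1$ and move independently given their actions.

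Agent $\alpha$ has a task $r^\alpha\in[0,1]^d$. There are at most $k$ distinct tasks, and we put $\bar k=\min\{k,A\}$. Unlike in [1], the mean rewards are known. This isolates the part of the regret that transfer reduces.

### 2.1 Diameter and Recurrence

Policies are stationary and deterministic. We assume that the diameter is at most a known integer $D$. That is, any state can be reached from any other in at most $D$ expected steps under a suitable policy.

**Definition 1.** An MDP is *$\Lambda$-recurrent*, for $\Lambda\ge1$, if some fixed state is reached in at most $\Lambda$ expected steps from every state under every policy.

In this case each policy $\pi$ has a unique stationary distribution $\mu^\pi$ on pairs. For $f\in[0,1]^d$, the *Poisson equation* $h=f_\pi-\langle\mu^\pi,f\rangle+P_\pi h$ then has a solution with $\|h\|_\infty\le\Lambda$.

### 2.2 Average Reward and Mutual Regret

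Let $K$ be the polytope of distributions $\mu$ on pairs that satisfy $\sum_a\mu(s,a)=\sum_x\mu(x)P_x(s)$ for all $s$. For a matrix $Q$ and a reward vector $f$, the *optimality equation for $(Q,f)$* is
$$\rho+h(s)=\max_a\{f(s,a)+Q_{s,a}h\}\qquad\text{for all }s.$$
For $Q=P$ it has a solution. Every solution has $\rho=\max_{\mu\in K}\langle\mu,f\rangle$, and the span of $h$ is at most $D$ times the span of $f$. The same span bound holds for optimal discounted values [2, 18].

Let $(\rho^*_\alpha,h^*_\alpha)$ solve the equation for $(P,r^\alpha)$, with $h_\alpha^*(s_1)=0$. Define the gap $g_\alpha(\mu)=\rho^*_\alpha-\langle\mu,r^\alpha\rangle$, and fix $\mu_\alpha^*\in K$ with zero gap. If agent $\alpha$ plays the pair $x_t^\alpha$ at step $t$, the expected mutual regret is
$$R_T^{\rm m}=\mathbb E\sum_{\alpha=1}^{\aleph}\sum_{t=1}^T\big(\rho_\alpha^*-r^\alpha(x_t^\alpha)\big).$$
We write $\|v\|_W^2=v^\top Wv$. The notation $\tilde O$ hides logarithms of all parameters.

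## 3 Transfer from Head Counts

### 3.1 Pair Counts and State Counts

As in [1], a central algorithm controls the agents. At step $t$ it gives each agent a policy, which the agent applies to its current state. The algorithm sees neither individual states nor individual rewards. With $e_i$ denoting unit vectors, let
$$\nu_t=\frac1\aleph\sum_\alpha e_{x_t^\alpha},\qquad y_t=\frac1\aleph\sum_\alpha e_{s_{t+1}^\alpha}.$$
With *pair counts*, the algorithm observes $\nu_t$ and $y_t$ after step $t$. With *state counts*, it observes only $y_t$.

### 3.2 How Tasks Cancel

Suppose that two actions lead from $s_1$ to a state $u$ with probabilities $\frac12+\Delta$ and $\frac12-\Delta$, in unknown order, and otherwise lead to $v$. From $u$ and $v$, all agents return to $s_1$ by the same preferred action. Half of the agents want to visit $u$, and the other half want to visit $v$.

If all agents act optimally for the same one of the two possible models, each action at $s_1$ is taken by half of them. The counts then have the same law whether that model is right or wrong. Thus a shared estimate, or a shared posterior sample, leads to linear regret. To learn anything, agents with opposite interests must sometimes move together.

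## 4 Regret Bounds for Learning from Head Counts

### 4.1 Planning with a Common Perturbation

The algorithm has a *plain* version, for which we set $\Lambda=1$, and a *replay* version for $\Lambda$-recurrent MDPs with known $\Lambda$. Let $c$ be a large absolute constant and put
$$\iota=c\log(\aleph TdD\Lambda),\qquad B=\lceil100d\iota\rceil,\qquad H_j=2^j.$$
Let $J\ge0$ be the least integer with $BH_J\ge2T$. Further, put
$$I=B(J+1),\qquad\omega=\frac{10^{-4}}{\Lambda SI},\qquad\zeta=\frac{\omega}{DSI},\qquad\mathcal H=\{h:h(s_1)=0,\ \|h\|_\infty\le2D\}.$$

> **Algorithm 1 (Common perturbation).**
>
> 1. Obtain a rough estimate $\hat P_0$ whose rows have $\ell_1$-error at most $\zeta^2$ (see Appendix A.1). Set $\hat P=\hat P_0$ and $W=W_0=\zeta^{-2}\mathrm{Id}$.
> 2. In each phase $j=0,\dots,J$, run $B$ *blocks* as follows, and then recompute $\hat P$.
>    - Draw one vector $b\sim\mathcal N(0,W^{-1})$.
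>    - For each agent $\alpha$, solve the optimality equation for $(\hat P,r^\alpha+b)$ with $h\in\mathcal H$ and take a greedy policy. Use an arbitrary policy if there is no solution. Agents with equal tasks get equal policies.
>    - Execute these policies until $H_j$ steps have passed or $\operatorname{tr}(W^{-1}G)\ge1$. Then replace $W$ by $W+G$.

The two versions differ in the matrix $G$ and in the estimate $\hat P$.

**Plain version.** Let $\sigma=cD\sqrt{d\iota/\aleph}$, and let $G=\sigma^{-2}\sum_t\nu_t\nu_t^\top$, summed over the current block. The estimate uses all blocks so far:
$$\hat P=\hat P_0+\sigma^{-2}W^{-1}\sum_t\nu_t\,(y_t-\hat P_0^\top\nu_t)^\top.$$

**Replay version.** Let $\sigma_j=c\iota^2(\sqrt{DH_j/\aleph}+D)$. With $N=\sum_t\nu_t$ summed over the current block, let $z=N/\sigma_j$ and $G=zz^\top$.

At the end of a phase, every block $i$ run so far is repeated with the same policies and the same length. Let $N_i'$ and $Y_i'$ be the sums of $\nu_t$ and $y_t$ in this repetition. With $j(i)$ the phase of block $i$, set
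$$\hat P=\hat P_0+W^{-1}\sum_i z_i\,(Y_i'-\hat P_0^\top N_i')^\top/\sigma_{j(i)}.$$

Neither version needs to know $k$. The tasks may even remain private, since each agent can plan by itself from a broadcast of $\hat P$ and $b$.

### 4.2 Upper Bounds on the Mutual Regret

**Theorem 1.** *With pair counts, in every MDP of diameter at most $D$, the plain version has*
$$R_T^{\rm m}=\tilde O\Big(D(SA)^{3/2}\sqrt{\aleph T}+\aleph\,\mathrm{poly}(D,S,A)\Big).$$

**Theorem 2.** *If the MDP is also $\Lambda$-recurrent, the replay version has*
$$R_T^{\rm m}=\tilde O\Big(S\sqrt{DA\bar k\,\aleph T}+\aleph\,\mathrm{poly}(D,S,A,\Lambda)\Big).$$

The parameter $\Lambda$ enters the leading term only through logarithms. The polynomials have high degree, and we have not tried to reduce it.

### 4.3 Lower Bound on the Mutual Regret

**Theorem 3.** *Let $A\ge3$, $6\log_2S\le D\le S$, $\aleph\ge SA$ and $T\ge D^3(SA)^6\aleph$. For every algorithm using pair counts, there is a $D$-recurrent MDP with at most $S$ states, $A$ actions, diameter at most $D$ and at most $k$ tasks on which*
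$$R_T^{\rm m}=\Omega\Big(S\sqrt{DA\bar k\,\aleph T}\Big).$$

**Corollary 1.** *In the range of Theorem 3, let $\Lambda\ge D$ and $T\ge\aleph\,\mathrm{poly}(D,S,A,\Lambda)$. With pair counts, the minimax regret per agent over $\Lambda$-recurrent MDPs is*
$$\tilde\Theta\Big(\sqrt{DSAT/\aleph_{\rm eff}}\Big),\qquad\text{where }\ \aleph_{\rm eff}=\frac{\aleph}{S\min\{k,A\}}.$$

### 4.4 Counting States Only

**Theorem 4.** *Suppose that only state counts are observed.*

*(a) For a common task, $R_T^{\rm m}=\tilde O\big(DSA(\sqrt{\aleph T}+\aleph)\big)$ is achievable.*

*(b) Let $T$ be divisible by $3$, and let $\aleph\le T^2$ exceed an absolute constant. For every algorithm there is a $3$-recurrent MDP with five states, two actions, diameter at most $12$ and two tasks on which*
$$R_T^{\rm m}=\Omega\big(\min\{\aleph\sqrt T,\ (\aleph T)^{2/3}\}\big).$$

*(c) For arbitrary tasks in $\Lambda$-recurrent MDPs, $R_T^{\rm m}=\tilde O\big(\mathrm{poly}(S,A,\Lambda)\,((\aleph T)^{2/3}+\aleph)\big)$ is achievable.*

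## 5 Discussion

Corollary 1 separates two costs of counting. Agents leaving different states are mixed where they arrive, which costs a factor $S$ in the number of agents. Agents whose tasks favor different actions in one state are mixed as well, which costs a further factor $\min\{k,A\}$. Beyond $A$ tasks, further diversity costs nothing.

For $\bar k\le D$, the leading term of Theorem 2 is no larger, up to logarithms, than the term $DS\sqrt{A\aleph T}$ that [1, 5] obtain from complete trajectories. For $\bar k\gg D$, Theorem 3 shows that no algorithm attains that term from counts.

The upper bounds rest on a geometric fact. The loss of an agent is governed by the Gaussian width of its set of nearly optimal stationary distributions. The counts show only the Minkowski average of these sets. But Gaussian width is additive under Minkowski sums, so exploring the average controls the sum of the individual losses. A common perturbation explores this average because it makes all agents maximize in the same direction.

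With state counts, the algorithm can still change the behavior of a group and watch the response. However, the response is the product of the effect of an action and the number of agents that were in a position to take it. Theorem 4(b) shows that separating these two factors can require clearly suboptimal actions.

## 6 Open Questions and Future Work

Without recurrence, a factor $\sqrt{DSA}$ separates Theorems 1 and 3 when $k\ge A$. The optimal dependence on $D$ for $D>S$ is also open, and so is the exact rate for state counts when $\aleph<\sqrt T$.

We prove that the planning step has a solution, but we make no claim about its computational cost. It would also be natural to let agents remember their own histories and learn their own rewards. They could then use their actions to signal through the counts, which our lower bounds do not cover.

## Appendix A. Proof of Theorem 1

Sections A.1–A.3 apply to both versions of the algorithm. Regret is measured per agent, and $\operatorname{avg}$ denotes the average over agents. Conditioning on the past includes the unobserved individual states.

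An event is *negligible* if its probability is at most $e^{-\iota}$ times a fixed polynomial in $\aleph,T,d,D,\Lambda,\iota$. We exclude polynomially many such events, and for large $c$ their union has probability at most $1/T$.

We follow the algorithm until the first excluded event or the end of phase $J$, even if this is after step $T$. Expected regret between two bounded stopping times is at least $-D$, and A.3 shows that phase $J$ does not end before step $T$. So the resulting bound holds for the first $T$ steps up to an additive $D+1$.

### A.1 The rough estimate

The algorithm can simulate any single-agent learner on agent 1. For each possible current state, it assigns to agent 1 the action that the learner would choose there, and it assigns a different action to all other agents. The pair counts then reveal the state of agent 1.

For each pair $x$, simulate UCRL2 with the indicator of $x$ as reward. The optimal average reward is at least $1/(D+1)$. By [2, Theorem 2], the regret after $n>1$ steps is at most $34DS\sqrt{An\log(n/\delta)}$ with probability $1-\delta$. Hence $\mathrm{poly}(D,S,A,\Lambda,\iota)$ steps give $S^2\iota/\zeta^4$ samples of every pair. By Hoeffding's inequality, the empirical matrix $\hat P_0$ has the required accuracy outside a negligible event.

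### A.2 One block

Let $\mathcal H_\alpha$ be the set of $h\in\mathcal H$ that solve the optimality equation for $(P,f)$ for some $f$ with $\|f-r^\alpha\|_\infty\le2\omega$. Call $\hat P$ *$\varepsilon$-accurate* if
$$\|(\hat P-P)h\|_\infty\le\omega\qquad\text{for all }h\in\mathcal H,\tag{1}$$
and there are numbers $\varepsilon_\alpha\ge0$ with $\operatorname{avg}\varepsilon_\alpha\le\varepsilon$ such that
$$|\langle\mu-\mu_\alpha^*,(\hat P-P)h\rangle|\le\tfrac12\big(\varepsilon_\alpha+g_\alpha(\mu)\big)\qquad\text{for all }\alpha,\ \mu\in K,\ h\in\mathcal H_\alpha.\tag{2}$$
In particular, $\hat P_0$ is $1$-accurate. Define
$$\Gamma(b)=\operatorname{avg}\max_{\mu\in K}\big\{\langle\mu,b\rangle-\tfrac32g_\alpha(\mu)\big\}.$$

**Lemma 1.** *Let $\hat P$ be $\varepsilon$-accurate and $\|b\|_\infty\le\omega$. Then all planning problems have solutions. Condition on the past and on $b$, let $\ell$ be the expected length of the block, and let $N=\sum_t\nu_t$. There is $\bar g\ge0$ such that the expected regret of the block is at most $\ell\bar g+2D$, and*
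$$\ell\big(\bar g/2+\Gamma(b)\big)\le\mathbb E\langle N,b\rangle+\ell\varepsilon+8D.\tag{3}$$

*Proof.* Fix $\alpha$. For $h\in\mathcal H$ put $f_h=r^\alpha+b+(\hat P-P)h$, which has span at most $2$. Let $v$ be the optimal $\gamma$-discounted value for $(P,f_h)$. The map $h\mapsto v-v(s_1)$ is continuous and sends $\mathcal H$ to itself, so it has a fixed point by Brouwer's theorem. A limit point as $\gamma\to1$ solves the optimality equation for $(P,f_h)$, which is the equation for $(\hat P,r^\alpha+b)$.

Conversely, the solution $(\rho,h)$ chosen by the algorithm solves the equation for $(P,f_h)$. Hence $h\in\mathcal H_\alpha$ and $\rho=\max_K\langle\cdot,f_h\rangle$. Let $m$ be the agent's vector of expected visit counts in the block. Optional stopping gives $\langle m,f_h\rangle\ge\ell\rho-4D$.

Add to $m$ the expected counts of a fastest return to the state in which the agent began the block. This adds mass at most $D$ and yields a multiple of some $\mu_\alpha\in K$. Thus $\|m-\ell\mu_\alpha\|_1\le2D$, and the agent's regret is at most $\ell g_\alpha(\mu_\alpha)+2D$.

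Since $\|f_h\|_\infty\le3/2$, every $\mu\in K$ satisfies $\ell\langle\mu_\alpha-\mu,f_h\rangle\ge-7D$. Applying (2) to both $\mu_\alpha$ and $\mu$ gives
$$\ell\Big(\tfrac12g_\alpha(\mu_\alpha)+\langle\mu,b\rangle-\tfrac32g_\alpha(\mu)\Big)\le\langle m,b\rangle+\ell\varepsilon_\alpha+8D.$$
Maximize over $\mu$ and average over $\alpha$, with $\bar g=\operatorname{avg}g_\alpha(\mu_\alpha)$. ∎

### A.3 Gaussian width and the phases

Let $b\sim\mathcal N(0,W^{-1})$. For a compact set $\mathcal Y\ni0$ put $w(\mathcal Y)=\mathbb E\max_{y\in\mathcal Y}\langle y,b\rangle$. Comparing with the subsets $\{0,y\}$ shows that
$$\max_{y\in\mathcal Y}\|y\|_{W^{-1}}\le\sqrt{2\pi}\,w(\mathcal Y).\tag{4}$$
Define the seminorm
$$\phi_\varepsilon(b)=\max\big\{|\langle\operatorname{avg}\mu_\alpha,b\rangle|:\ \mu_\alpha\in K,\ \operatorname{avg}g_\alpha(\mu_\alpha)\le\varepsilon\big\}.$$
Call $W$ *$\varepsilon$-good* if $\mathbb E\phi_\varepsilon(b)\le11\varepsilon$. By Jensen's inequality, this property is preserved when $W$ increases.

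**Lemma 2.** *(a) If $W$ is not $\varepsilon$-good, then $\Pr(\Gamma(b)>2\varepsilon)>1/4$.*

*(b) If $W$ is $\varepsilon$-good, there are $\varepsilon_\alpha>0$ with $\operatorname{avg}\varepsilon_\alpha\le\varepsilon/2$ such that the sets $\mathcal Y_\alpha=\{\mu-\mu_\alpha^*:\mu\in K,\ g_\alpha(\mu)\le\varepsilon_\alpha\}$ satisfy $w(\mathcal Y_\alpha)\le45\varepsilon_\alpha$.*

*Proof.* (a) We have $\phi_\varepsilon(b)\le\max\{\Gamma(b),\Gamma(-b)\}+1.5\varepsilon$. If the probability in (a) is at most $1/4$, then $\phi_\varepsilon(b)\le t:=3.5\varepsilon$ with probability at least $1/2$. Each Gaussian variable in the maximum then has standard deviation at most $1.5t$. Gaussian concentration about the median gives $\mathbb E\phi_\varepsilon\le t+1.5t\sqrt{\pi/2}\le11\varepsilon$.

(b) Let $w_\alpha(e)=\mathbb E\max\{\langle\mu,b\rangle:\mu\in K,\ g_\alpha(\mu)\le e\}$. This function of $e\ge0$ is nonnegative, concave and bounded. The same $b$ appears for all agents, so
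$$\operatorname{avg}w_\alpha(e_\alpha)\le\mathbb E\phi_\varepsilon(b)\le11\varepsilon\qquad\text{whenever }\operatorname{avg}e_\alpha\le\varepsilon.$$
Let $u_\alpha=\sup\{e\ge0:w_\alpha(e)\ge45e\}$. If $\operatorname{avg}u_\alpha>\varepsilon/4$, scale the $u_\alpha$ down to numbers $e_\alpha$ with average $\varepsilon/4$. Concavity then gives $\operatorname{avg}w_\alpha(e_\alpha)\ge45\varepsilon/4>11\varepsilon$, a contradiction. So $\varepsilon_\alpha=u_\alpha+\varepsilon/4$ has the required properties. ∎

For each version we will verify two properties.

**(P1)** There is a nondecreasing sequence $U_j\ge20D$ such that in each block of phase $j$, outside a negligible set of $b$, we have $\|b\|_\infty\le\omega$ and $\mathbb E[\langle N,b\rangle\mid\text{past},b]+8D\le U_j/2$.

**(P2)** Let $\mathcal Y_\alpha\ni0$ be compact sets determined by the matrix $W$ at the end of a phase. Outside a negligible event, the new estimate satisfies (1), and
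$$|\langle y,(\hat P-P)h\rangle|\le w(\mathcal Y_\alpha)/90\qquad\text{for all }\alpha,\ y\in\mathcal Y_\alpha,\ h\in\mathcal H_\alpha.$$

**Lemma 3.** *Under (P1) and (P2), each block of phase $j$ contributes at most $48U_j$ to the expected regret.*

*Proof.* Put $\varepsilon^{(j)}=U_j/H_j$. Then $\varepsilon^{(0)}\ge1$ and $\varepsilon^{(j+1)}\ge\varepsilon^{(j)}/2$. We show by induction that $\hat P$ is $\varepsilon^{(j)}$-accurate during phase $j$, and that $W$ is $\varepsilon^{(j)}$-good at its end.

In both versions the eigenvalues of $W_0^{-1}W$ stay below $e^\iota$. A block that is cut short at least doubles $\det W$. Hence at most $2d\iota\le B/50$ blocks are ever cut short. In particular, phase $J$ lasts at least $T$ steps.

Suppose that $\hat P$ is $\varepsilon^{(j)}$-accurate. If $b$ satisfies (P1) and $\Gamma(b)>2\varepsilon^{(j)}$, then (3) gives $\ell\le H_j/2$. The block is then cut short with probability at least $1/2$. By Lemma 2(a), as long as $W$ is not $\varepsilon^{(j)}$-good, each block is cut short with conditional probability at least $1/10$. By Azuma's inequality, $W$ is therefore $\varepsilon^{(j)}$-good after $B$ blocks, except with probability at most $e^{-2B(0.08)^2}\le e^{-\iota}$.

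Now apply (P2) to the sets of Lemma 2(b). If $g_\alpha(\mu)\le\varepsilon_\alpha$, the left side of (2) is at most $\varepsilon_\alpha/2$. For other $\mu$, shrinking $\mu-\mu_\alpha^*$ by the factor $\varepsilon_\alpha/g_\alpha(\mu)$ gives the bound $g_\alpha(\mu)/2$. So the new estimate is $\varepsilon^{(j+1)}$-accurate, which completes the induction.

Finally, let $\bar\mu^*=\operatorname{avg}\mu^*_\alpha$. Then $\Gamma(b)\ge\langle\bar\mu^*,b\rangle$, and for $j\ge1$ we have $\mathbb E|\langle\bar\mu^*,b\rangle|\le11\varepsilon^{(j-1)}\le22\varepsilon^{(j)}$. By (3),
$$\ell\bar g\le3U_j+2H_j|\langle\bar\mu^*,b\rangle|,$$
and the right side has expectation at most $47U_j$. Adding $2D$ proves the claim for $j\ge1$. Blocks of phase $0$ last one step. ∎

### A.4 The plain version

Outside a negligible event, $\|b\|_W\le2\sqrt{d\iota}$ and hence $\|b\|_\infty\le\zeta\|b\|_W\le\omega$. Without the last step of the block, $\sum_t\|\nu_t\|_{W^{-1}}^2<\sigma^2$. By the Cauchy–Schwarz inequality, (P1) holds with $U_j=4\sigma\sqrt{H_jd\iota}+20D$.

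For (P2) we use the following result [14, Theorem 1]. Let $\xi_t$ be conditionally $R$-sub-Gaussian given the past and $X_t$, and let $V_t=V_0+\sum_{u\le t}X_uX_u^\top$. Then, with probability $1-\delta$, for all $t$,
$$\Big\|\sum_{u\le t}\xi_uX_u\Big\|_{V_t^{-1}}^2\le R^2\Big(\log\frac{\det V_t}{\det V_0}+2\log\frac1\delta\Big).\tag{5}$$
For $h\in\mathcal H$, the variable $\xi_t=\langle y_t-P^\top\nu_t,h\rangle$ is conditionally $(2D/\sqrt\aleph)$-sub-Gaussian, and
$$(\hat P-P)h=W^{-1}\Big(W_0(\hat P_0-P)h+\sigma^{-2}\sum_t\xi_t\nu_t\Big).$$
The first term has $W$-norm at most $\zeta^{-1}\sqrt d\cdot2D\zeta^2\le2\omega$. For the second, apply (5) to the $2^{S-1}$ vertices of $\mathcal H$, each with $\delta=e^{-S-\iota}$. By convexity, for all $h\in\mathcal H$,
$$\|(\hat P-P)h\|_W\le2\omega+\frac{2D\sqrt{3d\iota}}{\sigma\sqrt\aleph}\le\frac1{230}.$$
This implies (1), and together with (4) it gives (P2).

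Since $H_J\le1+4T/B$, Lemma 3 bounds the regret of all blocks by
$$48B\sum_jU_j=\tilde O\big(Dd^{3/2}\sqrt{T/\aleph}+Dd^2\big).$$
Adding the cost of A.1 and multiplying by $\aleph$ proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We verify (P1) and (P2) for the replay version. Below, $C$ denotes absolute constants that do not depend on $c$.

**Concentration of the counts.** For a block of phase $j$ with policies $\pi_\alpha$, let $\bar\nu=\operatorname{avg}\mu^{\pi_\alpha}$. Apply the Poisson equation to the indicator of each pair, and then Azuma's inequality. Outside a negligible event, in the block and in each of its replays,
$$\Big\|\sum_{t\le n}\nu_t-n\bar\nu\Big\|_\infty\le2\Lambda+2\Lambda\sqrt{H_j\iota/\aleph}\le\Lambda\sigma_j\qquad\text{for all elapsed times }n.\tag{6}$$
Put $z_i'=N_i'/\sigma_{j(i)}$ and $\xi_i=(Y_i'-P^\top N_i')/\sigma_{j(i)}$. Then $\|z_i-z_i'\|_\infty\le2\Lambda$. Azuma's inequality also gives $\|\xi_i\|_\infty\le1$ outside a negligible event.

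**Property (P1).** As before, we may assume $\|b\|_W\le2\sqrt{d\iota}$ and $\|b\|_\infty\le\omega$. There are at most $A^{kS}$ possible vectors $\bar\nu$. We use a union bound over them if $k<A$, and the Cauchy–Schwarz inequality otherwise. Outside a negligible set of $b$, all of them satisfy
$$|\langle\bar\nu,b\rangle|\le2\sqrt{S\bar k\iota}\,\|\bar\nu\|_{W^{-1}}.$$
Let $N^-$ be the sum of $\nu_t$ over the $n$ steps before the last step of the block, so that $\|N^-\|_{W^{-1}}<\sigma_j$. By (6), $\|N^--n\bar\nu\|_{W^{-1}}\le\zeta\sqrt d\Lambda\sigma_j$. Hence $\|n\bar\nu\|_{W^{-1}}\le2\sigma_j$ and $|\langle N^--n\bar\nu,b\rangle|\le\sigma_j$. The last step and the failure of (6) each add at most $1$ to the expectation. So (P1) holds with
$$U_j=10\sigma_j\sqrt{S\bar k\iota}+20D.$$

**Decomposition of the error.** With $v=(\hat P_0-P)h$, the definition of $\hat P$ gives
$$(\hat P-P)h=W^{-1}\Big(W_0v+\sum_iz_i\langle z_i-z_i',v\rangle\Big)+Z(h),\qquad Z(h)=W^{-1}\sum_iz_i\langle\xi_i,h\rangle.$$
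For any numbers $a_i$ we have $\|\sum_ia_iz_i\|_{W^{-1}}\le\|a\|_2$. For $h\in\mathcal H$, the first term therefore has $W$-norm at most $2\omega+4\Lambda Dd\sqrt I\zeta^2\le3\omega$. Likewise, for every $h$,
$$\|Z(h)\|_W\le S\sqrt I\,\|h\|_\infty.\tag{7}$$
Multiplying these bounds by $\zeta$ proves (1).

Now let $h\in\mathcal H_\alpha$, and let $\pi$ be a corresponding greedy policy. Both the rewards and the average rewards of the two optimality equations differ by at most $2\omega$. Subtracting the equations gives $h-h_\alpha^*\le4\omega+P_\pi(h-h_\alpha^*)$. The analogous inequality holds with the roles reversed. Iterating until the state of Definition 1 is reached shows that $\|h-h_\alpha^*\|_\infty\le8\Lambda\omega$. By (7), $\|Z(h-h_\alpha^*)\|_W\le8\cdot10^{-4}$. It remains to bound $Z(h_\alpha^*)$.

**The noise caused by the other agents.** Fix $h=h_\alpha^*$, and consider at most $D$ consecutive steps of *any* agent in a replay. By the optimality equation, $a_t=h(s_t)-P_{x_t}h+1$ is nonnegative. At every time, the conditional expectation of the sum of the remaining $a_t$ is at most $2D$. Expanding the power in time order and conditioning repeatedly (Khas'minskii's argument) gives $\mathbb E(\sum_ta_t)^m\le m!\,(2D)^m$.

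The centered sum $M=\sum_t(h(s_{t+1})-P_{x_t}h)$ satisfies $|M|\le2D+\sum_ta_t$. Hence $\mathbb Ee^{|M|/(4D)}\le4$, conditionally on the past.

Let $X_i=\langle\xi_i,h\rangle$. Then $\aleph\sigma_{j(i)}X_i$ is a sum of at most $\aleph\lceil H_{j(i)}/D\rceil$ martingale differences of this kind. By Bernstein's inequality, $|X_i|\le a:=C/(c\iota)$ except with conditional probability $e^{-\iota}$.

Let $\tilde X_i$ be $X_i\mathbf 1\{|X_i|\le a\}$ minus its conditional mean. The $\tilde X_i$ are martingale differences bounded by $2a$. Since $X_i$ is centered and $|X_i|\le H_J$, the subtracted mean is at most $H_Je^{-\iota}$ in absolute value. Outside a negligible event, $\tilde Z=W^{-1}\sum_iz_i\tilde X_i$ is therefore within $\omega$ of $Z(h_\alpha^*)$ in $W$-norm.

**Comparison with the perturbation.** The matrix $W$ and the vectors $z_i$ are fixed before the replays begin. A centered variable in $[-2a,2a]$ is dominated in convex order by $2a$ times a random sign, and hence by $2a\sqrt{\pi/2}$ times a standard Gaussian variable.

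Replace the $\tilde X_i$ by independent Gaussian variables of this size, starting with the last one. Since $W^{-1}(\sum_iz_iz_i^\top)W^{-1}\preceq W^{-1}$, we obtain
$$\mathbb EF(\tilde Z)\le\mathbb EF(3ab)\qquad\text{for every convex }F,\quad b\sim\mathcal N(0,W^{-1}).$$
Take $F(v)=\max_{y\in\mathcal Y_\alpha}|\langle y,v\rangle|^\iota$. Gaussian concentration and (4) give $(\mathbb EF(b))^{1/\iota}\le C\sqrt\iota\,w(\mathcal Y_\alpha)$. By Markov's inequality, with probability at least $1-e^{-\iota}$,
$$\max_{y\in\mathcal Y_\alpha}|\langle y,\tilde Z\rangle|\le Ca\sqrt\iota\,w(\mathcal Y_\alpha)\le w(\mathcal Y_\alpha)/180.$$
All other parts of $(\hat P-P)h$ have total $W$-norm at most $4\omega+8\cdot10^{-4}$. By (4), they contribute at most another $w(\mathcal Y_\alpha)/180$. This proves (P2).

**Total regret.** Consider a block of length $\tau$. By the Poisson equation, its expected regret and that of each of its replays are within $2\Lambda$ of $\mathbb E[\tau\operatorname{avg}g_\alpha(\mu^{\pi_\alpha})]$. Each block is replayed at most $J+1$ times. By Lemma 3, blocks and replays together cost at most
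$$(J+2)B\sum_j(48U_j+4\Lambda)=\tilde O\Big(\sqrt{DdS\bar k\,T/\aleph}+\mathrm{poly}(D,S,A,\Lambda)\Big).$$
Adding the cost of A.1 and multiplying by $\aleph$ proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

In the lower bounds, $c'$ and $C$ denote small and large absolute constants, which may change from line to line.

**Lemma 4.** *Under each of two laws, let $X_1,\dots,X_n$ be independent Bernoulli variables with means within $\Delta\le1/8$ of the same $p\in\{1/2,2/3\}$. Let $Y=\sum_iX_i$.*

*(a) $\Pr(X_i=1\mid Y)=e^{O(\Delta)}Y/n$ and $\Pr(X_i=0\mid Y)=e^{O(\Delta)}(1-Y/n)$. Given $Y$ and any of the $X_j$, revealing one more of them adds at most $C\Delta^2$ to the Kullback–Leibler divergence.*

*(b) If only $m$ of the means differ between the two laws, and $n\Delta^2\le1$, then the divergence between the two laws of $Y$ is at most $C\Delta^2m^2/n$.*

*Proof.* We use the inequality
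$$\mathrm{KL}(Q\|Q')\le\sum(Q-Q')\log(Q/Q')\le\sum(Q+Q')\log^2(Q/Q').$$

(a) Exchanging $X_i$ and $X_j$ preserves $Y$ and changes the probability of an outcome by a factor $e^{O(\Delta)}$. Averaging over $j$ gives the two formulas. After conditioning on some of the $X_j$, the same formulas hold for the remaining variables. So the conditional log-likelihood ratio is $O(\Delta)$.

(b) Interpolate the means $p_i$ linearly. The derivative of $\log\Pr(Y=y)$ is
$$\sum_i\dot p_i\,\frac{\Pr(X_i=1\mid Y=y)-p_i}{p_i(1-p_i)}.$$
By (a), the log-likelihood ratio is thus at most $Cm\Delta(|y/n-p|+\Delta)$ in absolute value. Under either law, its second moment is at most $Cm^2\Delta^2(1/n+\Delta^2)$. ∎

**The instances.** At the cost of a constant factor, assume $k\le A/2$. Let $q=\lfloor A/k\rfloor$ and $n=\lfloor D/6\rfloor$, and let $m$ be the largest power of two not exceeding $S/4$. Choose disjoint action sets $\mathcal A_1,\dots,\mathcal A_k$ of size $q$, and divide the agents as evenly as possible among the $k$ tasks. The MDP has three parts.

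- A binary tree has root $s_1$ and $m$ leaves. At an inner node, actions 2 and 3 lead to the left and right child, and all other actions lead to a uniformly random child. Action 1 has reward $1$.
- At a leaf, the actions in $\mathcal A_i$ have reward $1$ for task $i$. Each *cell* $(s,i)$, consisting of a leaf and a task, has at most one *special* action in $\mathcal A_i$. A special action enters the good chain with probability $\frac12+\Delta$, and any other action does so with probability $\frac12$. Otherwise the agent enters the bad chain.
- Each chain has $n$ states and leads deterministically back to $s_1$. Action 1 has reward $1$ in the good chain and $\frac12$ in the bad chain.

All other rewards are zero, and taking an action with reward zero is called a *deviation*. The agents move synchronously in rounds of length $L=\log_2m+1+n\le2n$. There are at most $S$ states, the diameter is at most $3L\le D$, and the MDP is $D$-recurrent.

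Let $E=\lfloor T/L\rfloor$ and $\Delta=c_0mk\sqrt{q/(\aleph E)}$, with $c_0$ a small constant. Then $\Delta\le c_0SA\sqrt{D/(\aleph T)}$, and the condition on $T$ gives
$$n\Delta\le1/8,\qquad\aleph\Delta^2\le1,\qquad\Delta^3\aleph^2T\le c_0^3.$$

The regret of the $E$ complete rounds is the expected sum of the suboptimality gaps of the actions taken. A deviation has gap at least $1/4$. A non-special action in a cell that has a special action has gap $n\Delta/2$. Let $R$ be the largest such regret over all instances. We show that $R\ge c'\Delta\aleph T$, so we may assume $R\le\Delta\aleph T$.

**Information.** Draw the random tree moves of each agent at the start of the round. They determine its *drawn leaf*, which it reaches unless it deviates. Let $Y$ be the number of agents entering the good chain.

Call a round *irregular* if someone deviates in the tree or at a leaf, or if at some later step a policy prescribes a deviation in one of the two chain states of that step. Before the first such later step, the algorithm knows only $Y$ about the outcomes. If $Y\in[\aleph/4,3\aleph/4]$, Lemma 4(a) shows that the prescribed deviation occurs with probability at least $c'$. So the expected number of irregular rounds is at most $CR+2Ee^{-c'\aleph}$.

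In each round, record the drawn moves, the policies and $Y$. In irregular rounds, also record the chain of each agent. This record determines all observed counts.

Fix a cell $(s,i)$ and the special actions of all other cells. Let $\mathbb P_a$ be the law of the record when $a\in\mathcal A_i$ is special, and let $\mathbb P_0$ be the law when the cell has no special action. Let $M_e$ be the number of agents of task $i$ whose drawn leaf in round $e$ is $s$. It is binomial, and $\mathbb EM_e^2\le C(\aleph/(mk))^2$ because $\aleph\ge mk$.

In a regular round, the numbers of agents playing $(s,a)$ for $a\in\mathcal A_i$ sum to $M_e$. An irregular round contributes at most $C\Delta^2\aleph$ to the divergence. Lemma 4 and the chain rule therefore give
$$\frac1q\sum_{a\in\mathcal A_i}\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le C\Delta^2\Big(\frac{\aleph E}{qm^2k^2}+\aleph R+\aleph Ee^{-c'\aleph}\Big)\le\frac1{32}.$$
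The last step holds for small $c_0$, since $qm^2k^2\le\aleph^2$.

**Regret.** Let $M=\sum_eM_e$. Let $\mathcal E_a$ be the event that $(s,a)$ is played on more than half of these $M$ occasions. These events are disjoint and $q\ge2$. By Pinsker's inequality, $q^{-1}\sum_a\mathbb P_a(\mathcal E_a)\le5/8$. Moreover, $M\ge\mathbb EM/2$ with probability at least $7/8$.

Choose all special actions independently and uniformly. With probability at least $1/4$, the cell then has at least $\mathbb EM/4$ occasions with gap at least $n\Delta/2$. Different cells account for different occasions, and $\mathbb EM$ sums to $\aleph E$ over the cells. Hence
$$R\ge n\Delta\aleph E/32\ge c'\Delta\aleph T\ge c'S\sqrt{DAk\,\aleph T}.$$
The last incomplete round changes the regret by at most $\aleph L$, which is of lower order. ∎

## Appendix D. Proof of Theorem 4

When all agents follow the same policy, the state counts determine $\nu_t$. Parts (a) and (c) use this.

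### D.1 Part (a)

This is the usual optimistic argument for a linear transition model [14, 15]. Let $V=\aleph^{-1}\mathrm{Id}+\sum_t\nu_t\nu_t^\top$ and $\hat P=V^{-1}\sum_t\nu_ty_t^\top$. As in A.4, inequality (5) shows that outside a negligible event, at all times,
$$\|(\hat P-P)h\|_V\le\beta:=6D\sqrt{d\iota/\aleph}\qquad\text{for all }h\in\mathcal H.$$
At the start of an episode, consider the transition matrices $Q$ of diameter at most $D$ that satisfy this inequality in place of $P$. Choose one whose optimal average reward is maximal up to $1/T$, and let $h\in\mathcal H$ solve its optimality equation. All agents follow the greedy policy until $\sum_t\|\nu_t\|^2_{V^{-1}}\ge1$, with $V$ held fixed during the episode.

Each completed episode doubles $\det V$, so there are $O(d\iota)$ episodes. Up to $O(D)$ per episode, the regret per agent is at most $\mathbb E\sum_t\langle\nu_t,(Q-P)h\rangle$. In an episode of length $\tau$, this sum is at most $2\beta\sqrt\tau+D$. The total is $O(\beta\sqrt{d\iota T}+Dd\iota)$. ∎

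### D.2 Part (b)

Let $\Delta=c_0\min\{T^{-1/2},(\aleph T)^{-1/3}\}$ with $c_0$ small, so that $\aleph\Delta^2\le1$. The states are $s_1,u,v,w,w'$, the actions are $\pm1$, and the unknown parameter is $\theta=\pm1$.

- From $s_1$, action $a$ leads to $u$ with probability $\frac23(1+a\theta\Delta)$, and otherwise to $v$.
- From $u$, action $+1$ leads to $w$ with probability $z_\theta=\frac1{2(1+\theta\Delta)}$.
- All other moves from $u$ and $v$ lead to $w'$. Both $w$ and $w'$ lead to $s_1$.

Split the agents as evenly as possible between two tasks. Both tasks give reward $\frac12$ for $(u,-1)$. Task 1 gives reward $1$ for $(s_1,+1)$ and in state $w$. Task 2 gives reward $1$ for $(s_1,-1)$. All other rewards are zero.

The unrewarded action at $s_1$ has gap at least $1/2$, and so does $(u,+1)$ for task 2. For task 1, the optimal action at $u$ is $-\theta$, and the other action has gap at least $\Delta/4$. Write $R_\theta$ for the mutual regret.

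Except with probability $e^{-c'\aleph}$, at least half of the agents reach $u$ in a given round. In that case Lemma 4(a) gives, for every agent,
$$\Pr(\text{the agent is in }u\mid\text{the observations so far})\ge c'.\tag{8}$$

**A representation of one round.** Each agent is *lucky* with probability $1/3$, and then it moves to $u$. Any other agent moves to $u$ with probability $\frac12+a\theta\Delta$, where $a$ is its action at $s_1$.

An agent that played $+1$ at $s_1$ and is now in $u$ is lucky with probability exactly $z_\theta$. The algorithm does not see who is lucky. We may therefore let such an agent reach $w$ precisely when it plays $+1$ again and is lucky.

Call an agent a *probe* if it played $-1$ at $s_1$ and its next policy prescribes $+1$ at $u$. For probes, the move from $u$ is drawn afresh.

Record the policies, the lucky agents, the number of other agents in $u$, and the paths of the probes. This record determines all state counts.

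**Information.** The law of the set of lucky agents does not depend on $\theta$. Let $n_\pm$ be the numbers of other agents that played $\pm1$ at $s_1$. After a permutation of the agents, changing $\theta$ changes only $|n_+-n_-|$ of their probabilities of reaching $u$. By Lemma 4(b), their count in $u$ contributes at most $C\Delta^2(n_+-n_-)^2/(n_++n_-)$ to the divergence, where $0/0=0$.

Suppose that $f$ agents take their unrewarded action at $s_1$. Then $\mathbb E(n_+-n_-)^2\le(2f+1)^2+\aleph$. Also $n_++n_-\ge\aleph/2$ except with probability $e^{-c'\aleph}$. So the expected contribution is at most $C\Delta^2(1+f)$.

Each probe adds at most $C\Delta^2$, by Lemma 4(a) and because $z_\theta=\frac12+O(\Delta)$. A probe of task 1 has already incurred a gap of at least $1/2$. By (8), a probe of task 2 does so with probability at least $c'$, outside the exceptional rounds. The expected number of probes is thus at most $C(R_\theta+T\aleph e^{-c'\aleph})$. Altogether,
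$$\mathrm{KL}(\mathbb P_{+}\|\mathbb P_{-})\le C\Delta^2(T+R_{+}).$$

**Regret.** Either $R_+\ge c'/\Delta^2$, which proves the claim, or the two laws are within $1/2$ in total variation. In the latter case, let $F$ be the fraction of policies that prescribe $+1$ at $u$, among those given to agents of task 1 in the second step of a round. By (8),
$$R_++R_-\ge c'\Delta\aleph T\big(\mathbb E_+F+\mathbb E_-(1-F)-2e^{-c'\aleph}\big)\ge c'\Delta\aleph T.\qquad∎$$

### D.3 Part (c)

Put $\varepsilon=(\aleph T)^{-1/3}$ and $\gamma=12\Lambda\varepsilon\sqrt{d\iota}$. Write $\mu_Q^\pi$ for the stationary distribution of $\pi$ under the transition matrix $Q$.

**Measuring a policy.** Let all agents follow $\pi$, and put $n=\lceil8\Lambda\rceil$. By the Poisson equation, every row of $\frac1n\sum_{t<n}P_\pi^t$ is within $1/4$ of stationarity in total variation. The $\lceil\iota\rceil$-th power of this matrix is therefore within $2^{-\iota}$.

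The corresponding weighted average of $\nu_t$ over $n\lceil\iota\rceil$ steps is an average of $\aleph$ conditionally independent probability vectors, each with bias at most $2^{1-\iota}$ in $\ell_1$. Average $\lceil4d^2\iota/(\aleph\varepsilon^2)\rceil$ consecutive such windows. By Azuma's inequality, this estimates $\mu_P^\pi$ to within $\varepsilon$ in $\ell_1$, outside a negligible event.

**Choosing the policies.** Let $\mathcal Q$ be the set of $\Lambda$-recurrent transition matrices that agree with all measurements so far to within $\varepsilon$. It contains $P$. While there are $\pi$ and $Q,Q'\in\mathcal Q$ with $\|\mu_Q^\pi-\mu_{Q'}^\pi\|_1>2\gamma$, measure $\pi$.

For the state marginals, $\mu_P^\pi(P_\pi-Q_\pi)=(\mu_P^\pi-\mu_Q^\pi)(\mathrm{Id}-Q_\pi)$. Together with the Poisson equation for $Q$, this gives
$$\tfrac12\|(P-Q)^\top\mu_P^\pi\|_1\le\|\mu_P^\pi-\mu_Q^\pi\|_1\le2\Lambda\|(P-Q)^\top\mu_P^\pi\|_1.$$
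Let $\mu_i$ be the true stationary distribution of the $i$-th measured policy. When that policy is chosen, some $Q\in\mathcal Q$ misses $\mu_i$ by more than $\gamma$. For a suitable sign vector $h$, the vector $v=(P-Q)h$ therefore satisfies
$$\langle\mu_i,v\rangle>\gamma/(2\Lambda),\qquad|\langle\mu_j,v\rangle|\le4\varepsilon\ \ \text{for }j<i,\qquad\|v\|_\infty\le2.$$
Let $V=\varepsilon^2\mathrm{Id}+\sum_{j<i}\mu_j\mu_j^\top$. For $i\le2d\iota$ we get $\|v\|_V\le6\varepsilon\sqrt{d\iota}=\gamma/(2\Lambda)$, and hence $\|\mu_i\|_{V^{-1}}>1$. So each measurement doubles $\det V$. After $i$ measurements, $\det V$ has grown by a factor of at most $(1+i/\varepsilon^2)^d$. The loop therefore ends after fewer than $2d\iota$ measurements.

Finally, fix any $Q\in\mathcal Q$, and give each agent a policy that maximizes $\langle\mu_Q^\pi,r^\alpha\rangle$. Its true gap is at most $4\gamma$. The mutual regret is
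$$\tilde O\big(\mathrm{poly}(S,A,\Lambda)\,(\aleph+\varepsilon^{-2}+\varepsilon\aleph T)\big),$$
as claimed. ∎
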